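# Supervision Starvation: A Task That Shallow k-MIP Graph Transformers Represent but Cannot Efficiently Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention lets each query attend to only $k$ keys. It retains the universal approximation property of full attention, but the other keys receive no gradient. De Schouwer asked whether this *supervision starvation* is a significant obstacle, and suggested starting training with a large $k$.

We construct a task on $N$ nodes that one k-MIP head and a ReLU layer solve without error, and prove that scalable training needs $N^{\Omega(k)}$ examples to learn it. The bound holds for every optimiser. It covers any combination of top-k attention, message passing and global sums, such as virtual nodes and linear attention. It assumes $2\le k\le N^{1/100}$, a depth $D$ and a fan-in $K$ (summed over epochs) with $(K\log N)^D\le N^{1/100}$, and at most $\sqrt N$ bits of global sums and training feedback per example.

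In contrast, a two-layer model with a chosen initialisation and layer-wise training learns the task from $O(N^2\log N)$ examples, if its first gradient step uses full attention. The gap is superpolynomial whenever $k$ grows with $N$.

## 1 | Introduction

Graph Transformers let unconnected nodes exchange information, but full attention is too expensive for large graphs. Scalable architectures replace it with linearised attention [5], with expander edges and virtual nodes [4], or with a learnt sparse pattern. The k-MIP Graph Transformer (k-MIP-GT) of De Schouwer [1, 2] takes the last route within the GraphGPS framework [3].

The guarantees in [1] concern what this model can represent. Its conclusion raises a separate concern: a key outside the top $k$ receives no gradient, so training may never discover a pattern that the model could express. It proposes starting with a large $k$ and lowering it later.

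One might hope for a cheaper remedy, such as noisy scores, more heads, a better optimiser, or a linear attention branch that sends gradient to every key. We exhibit a task on which all of these fail, within the resource limits of Assumption 5, while a single step with full attention succeeds.

This paper contributes three results.

- **A lower bound on learning.** Under Assumption 5, every scalable learner needs $\Omega(N^{k/5})$ examples for a task that one k-MIP head represents (Theorem 7).
- **A guarantee for a dense warm-up.** From a specific initialisation, one full-attention gradient step on $O(N^2\log N)$ examples moves all relevant keys into the top $k$. Sparse training of the output layer then completes the task (Theorem 8).
- **A correlation bound for hybrid attention.** Two layers of full attention compute an integer whose parity a scalable model satisfying Assumption 5 cannot predict with advantage above $2^{-\sqrt N}$ (Theorem 9 and Corollary 10).

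Section 2 reviews earlier work and section 3 collects the tools. Section 4 defines the learners, the task and the training procedure. Section 5 states and proves the results, and section 6 discusses their limits.

## 2 | Background

### 2.1 Supervision Starvation

The term comes from latent graph learning [6]. For sparse attention, Aquino-Michaels [7] reports experiments in which learnt gates barely improve on random ones. Gong, Sun and Li [8] train top-k selection with hybrid gradients and prove convergence for a surrogate objective. We know of no earlier superpolynomial lower bound that holds for all optimisers on a task that top-k attention represents and full attention learns.

### 2.2 Lower Bounds for Efficient Attention

Hahn [9] and Hao, Angluin and Frank [10] bound the power of hard attention using restrictions and small-depth circuits. Ye et al. [12] separate linear and block-sparse attention from full attention.

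The closest work is that of Ding [11], who proves average-case lower bounds for top-k attention through a top-k switching lemma. Our layer-by-layer reduction of node states to decision trees follows the same plan, which has a precedent in lower bounds for parallel machines [13]. All of these results concern targets that the restricted model cannot represent.

We must also handle global sums, which lie outside small-depth circuits. Bounds for circuits with few symmetric gates [15] address a related problem. Our argument uses the fact that a global sum has only $N$ terms, so that a restriction leaves most terms with at most one free variable. Impagliazzo, Paturi and Schneider [16] used this idea for sparse threshold circuits.

### 2.3 Learning Parities

Daniely and Malach [17] showed that a suitable input distribution lets one gradient step reveal the support of a parity. Barak et al. [18] analysed such signals through the Fourier coefficients of a threshold unit. Our task hides a hint of this kind behind a checksum.

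Learning from limited views of each example is studied in [19, 20]. Our use of hypercontractivity to bound the information in a short message follows [21].

## 3 | Preliminaries

We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$, and $\log$ has base 2. Total variation distance is denoted by TV.

### 3.1 k-MIP Attention

A k-MIP head scores node $j$ for node $i$ by the inner product of a query and a key. It keeps the $k$ highest scores, applies a softmax to them, and returns the corresponding weighted average of the values. Ties go to the lower index. Setting $k=N$ gives full attention. Backpropagation treats the selected indices as constants.

### 3.2 Decision Trees and Restrictions

Our decision trees query Boolean variables and may have arbitrary objects at their leaves. No variable is queried twice on a path. A *$p$-restriction* leaves each variable free with probability $p$, independently, and fixes the others to uniform bits.

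A family of functions has a *$(t,\ell)$-tree* if there is one decision tree of depth at most $t$ such that, at each of its leaves, every function in the family has a decision tree of depth at most $\ell$.

**Theorem 1** (Multi-switching lemma, Lemma 3.8 in [14]). *Consider $M$ DNF formulas whose terms have at most $r$ literals. After a $p$-restriction, the family has a $(t,\lceil\log 2M\rceil)$-tree, except with probability at most $M(24pr)^t$.*

### 3.3 Hypercontractivity

For $x\in\{\pm1\}^N$ and $S\subseteq[N]$, let $\chi_S(x)=\prod_{j\in S}x_j$.

**Theorem 2** (Theorem 9.21 in [22]). *If $f:\{\pm1\}^N\to\mathbb R$ has degree at most $k$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ under the uniform distribution.*

## 4 | Method

### 4.1 Scalable Learners

We restrict only how information moves between nodes. Node states may be arbitrary objects, including vectors of exact real numbers.

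**Definition 3.** *A* pass *over an example gives each node an initial state, which is any function of its index, its features and the example's label. It then performs operations of two kinds.*

- *In a* layer*, node $i$ reads the states of a prescribed set of nodes. For each head, it also reads the indices and states of a prescribed number of highest-scoring nodes. The score of $j$ is any real function of $i$, $j$ and their states, with ties going to the lower index. The new state of $i$ is any function of its old state and what it has read.*
- *In a* broadcast of $b$ bits*, every node maps its state to an integer modulo $2^b$, and the sum is announced.*

*All rules may depend on earlier announcements. The* depth *is the number of layers. The* fan-in *is the largest number of reads by one node in one layer.*

**Definition 4.** *A* $(D,K,B)$-learner *receives $n$ independent examples and learns about them only through the announcements of its passes. It may interleave passes, and may choose their rules using private randomness, all earlier announcements and unlimited computation. On each example, its passes have depth at most $D$, their fan-ins sum to at most $K$, and their broadcasts total at most $B$ bits. It finally outputs an arbitrary classifier. The list of all announcements is its* transcript*.*

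**Assumption 5.** *$N$ is a sufficiently large power of 16, $D,K\ge1$, and*
$$(K\log N)^D\le N^{1/100},\qquad 2\le B\le\sqrt N,\qquad 2\le k\le N^{1/100}.$$

For polylogarithmic fan-in, this allows depth up to a constant multiple of $\log N/\log\log N$. For constant depth, it allows a small polynomial fan-in. Gradient training fits Definition 4 in two ways.

**(a) The k-MIP-GT with a loss at one node.** Take the model without batch normalisation, as in [1, chapter 5], on a fixed graph whose in-degree is counted in $K$. The output at the readout node depends on an unrolled computation tree with at most $(K+1)^D$ leaves. That node can broadcast the label and the indices and features of these leaves. For our task this costs $O((K+1)^D\log N)$ bits. The learner can then recompute the exact loss and gradient. No limit on width, parameter count or precision is needed.

**(b) Models with global sums.** Linear attention, virtual nodes, pooling and batch normalisation communicate through sums over all nodes. Suppose there are $W$ such scalar sums, counting the loss, and $P$ trainable parameters. Suppose also that the summands and their partial derivatives are $b$-bit fixed-point numbers. Forward-mode differentiation carries derivatives along with the states and uses the same reads. It announces the loss and gradient with $(P+1)W(b+\log N)$ bits.

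In both cases, the learner may choose the initialisation, optimiser, positional encodings, dropout, score noise and expander edges. It may also use any schedule for the number of attended keys that respects the fan-in budget.

### 4.2 The Task

Partition the nodes into fixed, publicly known *classes* of size $g=N^{1/4}$. Node $j$ has two features, $x_j\in\{\pm1\}$ and $z_j\in\{0,1\}$. Define
$$U(z)=\sum_{\text{classes }C}\Big(\sum_{j\in C}z_j-\frac g2\Big)_+,\qquad \sigma(z)=(-1)^{U(z)}.$$

**Definition 6.** *Let $S\subseteq[N]$ have size $k$. An example from $\mathcal P_S$ is generated as follows. Draw $z$ and $j\in S$ uniformly. Draw $x$ uniformly subject to $\chi_{S\setminus\{j\}}(x)=\sigma(z)$. The label is $y=\chi_S(x)$, and $j$ is not revealed.*

The label depends only on the $k$ nodes in $S$. The checksum $\sigma(z)$ is unnecessary for prediction, but it helps to locate $S$.

Write $\bar x_S=\frac1k\sum_{j\in S}x_j$. Relative to the uniform distribution, $(x,z)$ has density
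$$1+\sigma(z)\,\chi_S(x)\,\bar x_S. \tag{4.1}$$

### 4.3 Training with a Dense Warm-up

We use two positional encodings. The vector $\gamma_j\in\{\pm1\}^{\log N}$ identifies the class of node $j$. The unit vector $\phi_j\in\{\pm d^{-1/2}\}^d$ identifies the node, with $|\langle\phi_i,\phi_j\rangle|\le1/(10k)$ for $i\ne j$. By Hoeffding's inequality and a union bound, such vectors exist with $d=O(k^2\log N)$.

The model has two attention layers.

1. The first layer has one head, with scores $2\ln N\,\langle\gamma_i,\gamma_j\rangle$ and values $z_j$. From its output $a_i$, the MLP computes $h_i=(a_i-\frac12)_+$.
2. The second layer has two heads at the readout node. One has zero scores and values $h_j$, and outputs $u$. The other has scores $\langle w,\phi_j\rangle$ and values $x_j$, and outputs $o$.

The prediction is the sign of
$$f=v_0\Big(u+\frac{o}{4N}-\frac{\beta+1/2}{N}\Big)_++v_1+\sum_{i=0}^{k-1}v_{i+2}\Big(o+1-\frac{2i}{k}\Big)_+. \tag{4.2}$$

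To initialise, choose the integer $\beta\in[-1,N/2]$ that maximises $|\kappa|$, where
$$\kappa=\mathbb E_z\big[\sigma(z)\mathbf 1\{U(z)>\beta\}\big].$$
Set $w=0$, $v_0=\operatorname{sign}\kappa$, and all other $v_i=0$. None of these choices depends on $S$.

Training uses the hinge loss $(1-yf)_+$ in two phases.

- **Dense phase.** With full attention in every head, take one minibatch gradient step on $w$, with learning rate 1.
- **Sparse phase.** Restrict every head to its top $k$ keys. Run stochastic gradient descent on $v$ and return the averaged iterate.

## 5 | Theoretical Results

We first state the lower bound, then the guarantee for the warm-up, and then the correlation bound behind the separation. The proofs follow in section 5.4.

### 5.1 Lower Bound on Learning

#### 5.1.1 Results

Let $\mathcal P_0$ be the distribution under which $x$, $z$ and $y$ are independent and uniform.

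**The main result** is the following.

**Theorem 7.** *Suppose Assumption 5 holds, and let $S$ be a uniformly random $k$-subset of $[N]$. Every $(D,K,B)$-learner given $n$ examples from $\mathcal P_S$ outputs a classifier whose expected accuracy on $\mathcal P_S$ is at most*
$$\frac12+\frac1{\sqrt N}+2n\Big(\frac{kB}{N}\Big)^{k/2}. \tag{5.1}$$
*The last term also bounds the TV distance between the transcripts under $\mathcal P_S$ and $\mathcal P_0$, averaged over $S$. In particular, expected accuracy $0.51$ requires $n=\Omega(N^{k/5})$.*

#### 5.1.2 Discussion

The bound is superpolynomial when $k\to\infty$, and it is $2^{N^{\Omega(1)}}$ when $k$ is a small power of $N$. For $k=10$, the default in [1], and polylogarithmic $B$, it is $N^{5-o(1)}$.

The theorem also gives starvation in a literal sense. In setting (a), the transcript lists the nodes in each computation tree. Under $\mathcal P_0$, these lists are independent of $S$ and contain at most $B$ nodes per example. Hence, under $\mathcal P_S$, the probability that any training pass reaches all of $S$ is at most $3n(kB/N)^{k/2}$.

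### 5.2 A Dense Warm-up Suffices

#### 5.2.1 Results

**Theorem 8.** *Let $N$ and $k$ be as in Assumption 5, let $|S|=k$, and let $0<\epsilon<1$.*

1. *With top-k attention, the model (4.2) has weights that classify every input correctly. They use only the head with output $o$, whose key-query dimension is 1.*
2. *The procedure of section 4.3 attains expected classification error at most $\epsilon+1/N$ on $\mathcal P_S$. It uses $O(N^2\log N)$ examples in the dense phase and $O(k^4/\epsilon^2)$ in the sparse phase.*

#### 5.2.2 Discussion

The model has only $O(k^2\log N)$ trainable parameters. Its success therefore does not come from having a long gradient vector.

For $K\ge\log N$, the restriction on depth and fan-in in Theorem 7 is necessary up to the constant in the exponent. The theorem applies when $K^D\le N^{1/200}$. When $K^D\ge N^{1/4}$, a $K$-ary tree can add the bits in each class. Broadcasts totalling $O(k^2\log^2N)$ bits then give $y$, $U$, $\sum_jx_j$ and $\sum_jx_j\phi_j$. These determine the gradient (5.6) below, from which the learner recovers $S$.

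### 5.3 A Correlation Bound for Hybrid Attention

#### 5.3.1 Set-up

Consider a pass on $z\in\{0,1\}^N$ with depth at most $D$, fan-in at most $K$, and no broadcasts. Let each node $i$ map its final state to an element $c_i(z)$ of a finite abelian group. For a group element $c$, we call $\{z:\sum_ic_i(z)=c\}$ a *$(D,K)$-cell*.

#### 5.3.2 Results

**Theorem 9.** *Under Assumption 5, every $(D,K)$-cell $A$ satisfies, for uniform $z$,*
$$\big|\mathbb E_z[\sigma(z)\mathbf 1_A(z)]\big|\le\delta,\qquad\text{where }\delta=2^{-N^{3/5}/2}.$$

**Corollary 10.** *Under Assumption 5, no pass with depth $D$, fan-in $K$ and $B$ broadcast bits announces $\sigma(z)$ correctly with probability above $\frac12+2^{-\sqrt N}$, for uniform $z$. Two layers of full attention of width $O(\log N)$ compute $U(z)$ to within $N^{-2}$ on every input.*

**Summary**

- One k-MIP head and a ReLU layer represent the task.
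- Within Assumption 5, no training procedure learns it from $o(N^{k/5})$ examples.
- One full-attention step, from the initialisation of section 4.3, finds the relevant keys.

### 5.4 Proofs

#### 5.4.1 Proof of Theorem 9

We begin with a switching lemma for decision trees. Its proof is an encoding argument in the style of Razborov [23].

**Lemma 11.** *Let $T_1,\dots,T_N$ be decision trees of depth at most $R$, and let $s,m\ge1$ be integers. After a $p$-restriction, they have an $(s(m-1),\,s-1)$-tree, except with probability at most*
$$\binom{N+m-1}{m}(4pR)^{sm}.$$

*Proof.* Build a common tree in rounds. In each round, take the least $i$ such that $T_i$ has a path that is consistent with the current partial assignment and contains at least $s$ unassigned variables. Choose such a path and query its first $s$ unassigned variables. Stop when no such $i$ exists. Along each branch, the chosen indices are nondecreasing. If no branch has $m$ rounds, this is the required tree.

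Otherwise, record the following *witness* for the first $m$ rounds of such a branch. It lists the $m$ indices. For each of the $sm$ queried variables, it lists its depth on the chosen path, the direction that the path takes there, and the answer received on the branch. There are at most $\binom{N+m-1}{m}(4R)^{sm}$ witnesses.

Generate the restriction from a uniform full assignment $z^\circ$ and an independent set of free variables. The witness and $z^\circ$ determine the queried variables as follows. In each round, walk down the listed tree as far as the last listed depth. At a listed depth, record the variable and follow the listed direction. At any other depth, use the listed answer if the variable was recorded in an earlier round, and use $z^\circ$ otherwise.

For a fixed witness and a fixed $z^\circ$, this yields $sm$ distinct free variables with probability at most $p^{sm}$. A union bound finishes the proof. □

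**Theorem 9** (Restated). *Under Assumption 5, every $(D,K)$-cell $A$ has $|\mathbb E[\sigma\mathbf 1_A]|\le\delta$.*

*Proof.* **Removing the sum.** Averaging over the characters $\xi$ of the group gives
$$\mathbf 1_A(z)=\mathbb E_\xi\Big[\xi(-c)\prod_i\xi(c_i(z))\Big].$$
It therefore suffices to prove
$$\Big|\mathbb E_z\Big[\sigma(z)\prod_{i=1}^N\omega_i(z)\Big]\Big|\le\delta \tag{5.2}$$
whenever each $\omega_i$ is a complex number of modulus 1 determined by the final state of node $i$.

Put $r=\log N$ and $t=\lceil N^{3/5}\rceil$. We reveal a uniform $z$ in $2D+1$ stages. In a stage with parameter $p$, each hidden variable is revealed independently with probability $1-p$. A decision tree then queries some further variables. Conditional on everything revealed, the hidden variables remain independent and uniform. If the tree required at a stage does not exist, we declare failure.

**Collapsing one layer.** We maintain the invariant that every node state has a decision tree of depth at most $r$ in the hidden variables. Initially, depth 1 suffices.

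Assume the invariant before a layer. Fix a node $i$, a leaf of its tree, and a head. Each pair consisting of a node $j$ and a leaf of its tree has a known score. It also defines a term, namely the conjunction of the at most $r$ literals leading to that leaf.

Sort these at most $N2^r=N^2$ terms by decreasing score, breaking ties by node index and then by leaf. Exactly one term is true for each $j$. The selected nodes and their states are therefore given by the first true terms of the list.

For each interval of the list, form the disjunction of its terms. Over all nodes, leaves and heads, this gives at most $N\cdot N\cdot K\cdot N^4\le N^7$ DNFs. Apply a stage with $p=1/(48r)$. By Theorem 1, except with probability $N^72^{-t}$, at most $t$ queries reduce all these DNFs to trees of depth at most $8r$.

Now consider how to compute the new state of node $i$. First evaluate its old state. A prescribed read then costs at most $r$ queries. A selected read requires finding the next true term in a list. Binary search does this with at most $2r$ interval DNFs, at a cost of at most $16r^2$ queries. Hence the new state has a tree of depth at most $R=17Kr^2$.

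Apply a second stage with $p=1/(16R)$, and use Lemma 11 with $s=r+1$ and $m=\lceil t/s\rceil$. The failure probability is at most
$$N^m4^{-sm}\le2^{-sm}\le2^{-t}.$$
At most $t$ further queries restore the invariant.

**Reducing to single variables.** Let $p_0$ be the product of the parameters of these $2D$ stages. For large $N$,
$$1/p_0=(13056\,Kr^3)^D\le(Kr)^{4D}\le N^{1/25}.$$
Apply a last stage with $p=1/(gp_0)\le N^{-0.21}$, and use Lemma 11 with $R=r$, $s=2$ and $m=t$. Since $\binom{N+t-1}{t}\le(2eN/t)^t$, the failure probability is at most
$$\Big(\frac{32e\,Np^2r^2}{t}\Big)^t\le\big(32e\,r^2N^{-0.02}\big)^t\le2^{-t}.$$
After at most $2t$ more queries, every final state depends on at most one hidden variable. Consequently,
$$\prod_i\omega_i(z)=\omega\prod_{j\text{ hidden}}\psi_j(z_j),\qquad|\omega|=|\psi_j|=1. \tag{5.3}$$

**Many classes remain nonlinear.** Draw the reveal coins for all variables and all stages in advance. Call a variable *starred* if none of its coins reveals it. Variables are starred independently with probability $1/g$, and independently of $z$. If no stage fails, the variables hidden at the end are the starred ones that no tree queried.

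Call a class *live* if it has exactly two starred variables and its other $g-2$ variables sum to $g/2-1$. Classes are live independently, each with probability
$$\binom g2\frac1{g^2}\Big(1-\frac1g\Big)^{g-2}\cdot\binom{g-2}{g/2-1}2^{-(g-2)}\ \ge\ \frac1{2e}\cdot\frac1{\sqrt{2g}}\ \ge\ \frac1{8\sqrt g}.$$
The expected number of live classes is thus at least $N^{5/8}/8$. By the Chernoff bound, there are at least $N^{5/8}/16$ of them, except with probability $e^{-N^{5/8}/64}\le2^{-t}$. We count that exception as a failure too.

The trees query at most $(2D+2)t=o(N^{5/8})$ variables, because $D\le\log N$. Hence, in the absence of failure, at least $2t$ live classes have both starred variables hidden.

**Bounding the correlation.** Failure is determined by the coins and the revealed values. Condition on these, and suppose that there is no failure. By (5.3), the expectation in (5.2) factorises over classes, and every factor has modulus at most 1.

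Consider a live class with both starred variables hidden. Its contribution to $\sigma$ is $-1$ exactly when both equal 1. Its factor therefore has the form
$$\frac14\,\psi^\top\begin{pmatrix}1&1\\1&-1\end{pmatrix}\psi',$$
where both vectors have norm $\sqrt2$. The matrix has operator norm $\sqrt2$, so the factor has modulus at most $2^{-1/2}$.

The conditional expectation thus has modulus at most $2^{-t}$. Adding the failure probabilities bounds the left side of (5.2) by
$$\big(D(N^7+1)+3\big)2^{-t}\le\delta. \qquad\square$$

#### 5.4.2 Proof of Theorem 7

By averaging, we may assume that the learner is deterministic. We first describe what a transcript reveals about one example.

**Lemma 12.** *The tuples of examples that produce a given transcript $\tau$ form a product $A_1(\tau)\times\dots\times A_n(\tau)$. For each $e\in[n]$, the following hold.*

1. *For fixed $x$ and $y$, the set $\{z:(x,z,y)\in A_e(\tau)\}$ is a $(D,K)$-cell.*
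2. *If all other examples are fixed and example $e$ varies, the resulting sets $A_e(\tau)$ partition the example space into at most $2^B$ parts.*

*Proof.* Run every pass with the announcements replaced by those in $\tau$. Let $A_e(\tau)$ consist of the values of example $e$ for which all sums computed on that example agree with $\tau$. By induction over the announcements, the true transcript is $\tau$ if and only if every example lies in its set.

With $\tau$ fixed, the passes on example $e$ no longer interact. We may run them side by side as one pass with depth at most $D$, fan-in at most $K$ and no broadcasts. Let each node keep its past states, and let $c_i$ be the tuple of its contributions to all the sums. Agreement with $\tau$ is then one equation $\sum_ic_i=c$ in a product of cyclic groups. This proves the first claim.

When the other examples are fixed, the product structure shows that the sets $A_e(\tau)$ are the fibres of the map from example $e$ to the transcript. The transcript is determined by the at most $B$ bits announced on that example. This proves the second claim. □

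The next lemma bounds the information in such a partition. Put $\eta=(kB/N)^{k/2}$.

**Lemma 13.** *Let $\mathcal A$ be a partition as in Lemma 12, fixed independently of $S$. Then*
$$\mathbb E_S\ \frac12\sum_{A\in\mathcal A}\big|\mathcal P_S(A)-\mathcal P_0(A)\big|\le2\eta.$$

*Proof.* By (4.1), the density of $\mathcal P_S$ relative to $\mathcal P_0$ is
$$(1+y\chi_S)(1+\sigma\chi_S\bar x_S)=1+y\chi_S+\sigma\cdot(y+\chi_S)\bar x_S. \tag{5.4}$$

For the last term, fix $x$ and $y$ and apply Theorem 9. Since $|(y+\chi_S)\bar x_S|\le2$, this term contributes at most
$$2^B\delta\le N^{-k/2}\le\eta.$$

For the middle term, write $\mathbb E_0$ for expectation under $\mathcal P_0$. Let $\varepsilon_{S,A}\in\{\pm1\}$ be the sign of $\mathbb E_0[y\chi_S\mathbf 1_A]$, and define
$$f_A=\binom Nk^{-1/2}\sum_{|S|=k}\varepsilon_{S,A}\,\chi_S.$$
This polynomial has degree $k$ and $\|f_A\|_2=1$. Theorem 2 with $q=B$ gives
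$$\begin{aligned}\mathbb E_S\sum_A\big|\mathbb E_0[y\chi_S\mathbf 1_A]\big|&=\binom Nk^{-1/2}\mathbb E_0\Big[\sum_Ay\,f_A\mathbf 1_A\Big]\\&\le\binom Nk^{-1/2}\Big(\sum_A\mathbb E_0|f_A|^B\Big)^{1/B}\le2\binom Nk^{-1/2}B^{k/2}.\end{aligned}$$
As $\binom Nk\ge(N/k)^k$, the middle term also contributes at most $\eta$. □

**Theorem 7** (Restated). *Under Assumption 5, the average TV distance between the transcripts is at most $2n\eta$, and the expected accuracy is at most (5.1).*

*Proof.* Let $\Pi_S$ and $\Pi_0$ be the laws of the transcript under $\mathcal P_S$ and $\mathcal P_0$. By Lemma 12, their likelihood ratio is $\prod_e\rho_e$, where
$$\rho_e=\frac{\mathcal P_S(A_e(\tau))}{\mathcal P_0(A_e(\tau))}\ge0.$$
Since $\prod_e\rho_e\ge1-\sum_e(1-\rho_e)_+$, we have
$$\mathrm{TV}(\Pi_S,\Pi_0)=\mathbb E_0\Big(1-\prod_e\rho_e\Big)_+\le\sum_{e=1}^n\mathbb E_0(1-\rho_e)_+.$$

In the term with index $e$, condition on the other examples. They are drawn from $\mathcal P_0$, so the resulting partition does not depend on $S$. The conditional expectation equals $\frac12\sum_A|\mathcal P_S(A)-\mathcal P_0(A)|$. Lemma 13 yields
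$$\mathbb E_S\,\mathrm{TV}(\Pi_S,\Pi_0)\le2n\eta. \tag{5.5}$$

Under $\Pi_0$, the output classifier $F(x,z)\in\{\pm1\}$ is independent of $S$. By (4.1), its accuracy on $\mathcal P_S$ is
$$\tfrac12+\tfrac12\,\mathbb E_0\big[F\cdot(\chi_S+\sigma\bar x_S)\big].$$
The functions $\mathbb E_S\chi_S$ and $\sigma\,\mathbb E_S\bar x_S$ have $L^2$ norms $\binom Nk^{-1/2}\le N^{-1/2}$ and $N^{-1/2}$, respectively. By Cauchy–Schwarz, the accuracy averaged over $S$ is at most $\frac12+N^{-1/2}$.

Replacing $\Pi_0$ by $\Pi_S$ adds at most (5.5), which proves (5.1). Finally, $kB/N\le N^{-0.49}$, so $\eta\le N^{-k/5}$. □

#### 5.4.3 Proofs of Corollary 10 and Theorem 8

*Proof of Corollary 10.* By Lemma 12 with $n=1$, the announcements divide the inputs into at most $2^B$ cells, and the guess is constant on each. By Theorem 9, its correlation with $\sigma$ is at most $2^B\delta\le2^{-\sqrt N}$.

Now take the model of section 4.3 with full attention. In the first layer, a node outside the class of $i$ scores at least $4\ln N$ less than a node inside it. The outside nodes therefore receive total weight at most $N^{-3}$, and the inside nodes receive equal weights. So $a_i$ is within $N^{-3}$ of the mean of $z$ over the class of $i$. The uniform head outputs $u=\frac1N\sum_ih_i$, which gives $|Nu-U(z)|\le N^{-2}$. □

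*Proof of Theorem 8.* **Representation.** Call $w$ *good* if its $k$ highest scores are exactly those of $S$ and all its scores have absolute value at most $N^{-2}$. A sufficiently small positive multiple of $\sum_{j\in S}\phi_j$ is good.

For a good $w$, the selected attention weights are within a factor $e^{\pm2/N^2}$ of $1/k$. Hence $|o-\bar x_S|\le1/(2k)$ on every input.

The label is a function of $\bar x_S\in\{-1,-1+2/k,\dots,1\}$. Let $\Psi$ be its piecewise linear interpolation on $[-1,1]$. This function is $k$-Lipschitz, so $2y\Psi(o)\ge1$.

The function $2\Psi(o)$ has the form (4.2), with weights $v^*$ satisfying $v^*_0=0$ and $\|v^*\|=O(k^{3/2})$. It has zero hinge loss, which proves the first claim.

**The dense gradient.** At initialisation, $|f|<1$, so the hinge loss equals $1-yf$. We have $|Nu-U|\le N^{-2}$ and $|o|\le1$. The first ReLU in (4.2) is therefore active exactly when $U(z)>\beta$.

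Let $\bar\phi=\frac1N\sum_j\phi_j$. At $w=0$,
$$\nabla_wo=\frac1N\sum_jx_j(\phi_j-\bar\phi).$$
The negative gradient of the loss on one example is thus $v_0G/(4N^2)$, where
$$G=y\,\mathbf 1\{U(z)>\beta\}\sum_jx_j(\phi_j-\bar\phi). \tag{5.6}$$

Since $k\ge2$, the character $\chi_Sx_j$ has mean zero. By (4.1),
$$\mathbb E_{\mathcal P_S}\big[y\,\mathbf 1\{U>\beta\}\,x_j\big]=\mathbb E_0\big[\sigma\mathbf 1\{U>\beta\}\big]\ \mathbb E_0[\bar x_Sx_j]=\frac\kappa k\,\mathbf 1\{j\in S\}.$$
It follows that
$$\mathbb E\,G=\kappa\Big(\frac1k\sum_{j\in S}\phi_j-\bar\phi\Big). \tag{5.7}$$

**The size of the signal.** The variable $U$ is a sum of $N/g$ independent terms, each of variance at most $g/4$. By Chebyshev's inequality, it lies within $\sqrt N$ of its mean with probability at least $3/4$. Some integer $a$ therefore has $\Pr[U=a]\ge1/(4\sqrt N)$.

The values of $\kappa$ for the thresholds $a-1$ and $a$ differ by exactly this probability in absolute value. Our choice of $\beta$ thus gives $|\kappa|\ge1/(8\sqrt N)$.

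**Sampling error.** Fix a node $i$. We have $|\langle G,\phi_i\rangle|\le|\sum_j\alpha_jx_j|$, where $\alpha_j=\langle\phi_j-\bar\phi,\phi_i\rangle$ and
$$\sum_j\alpha_j^2\le\sum_j\langle\phi_j,\phi_i\rangle^2\le1+\frac N{100k^2}\le\frac N{k^2}.$$
The density (4.1) is at most 2, so Hoeffding's inequality gives
$$\Pr\big[|\langle G,\phi_i\rangle|>\lambda\big]\le4\exp\Big(-\frac{\lambda^2k^2}{2N}\Big).$$

Let $\hat G$ be the minibatch average. By sub-Gaussian concentration and a union bound, $O(N\log N/\kappa^2)=O(N^2\log N)$ examples ensure that
$$|\langle\hat G-\mathbb E\,G,\phi_i\rangle|\le\frac{|\kappa|}{10k}\quad\text{for all }i,$$
with probability at least $1-1/N$.

On this event, (5.7) and the near-orthogonality of the $\phi_j$ show that the updated weights $w=v_0\hat G/(4N^2)$ satisfy
$$\langle w,\phi_i\rangle=\frac{|\kappa|}{4N^2}\Big(\frac{\mathbf 1\{i\in S\}}k+\Delta_i\Big),\qquad|\Delta_i|\le\frac3{10k}+\frac1N\le\frac2{5k}.$$
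Hence $w$ is good.

**The sparse phase.** With a good $w$ fixed, the hinge loss is convex in $v$ and vanishes at $v^*$. Its subgradients have norm $O(\sqrt k)$, because $u\in[0,\frac12]$ and $o\in[-1,1]$. The initial $v$ is within distance $O(k^{3/2})$ of $v^*$.

For a convex loss with subgradient norms at most $\rho$ and an optimum within distance $R$, stochastic gradient descent with $T$ steps of size $R/(\rho\sqrt T)$ has expected excess loss at most $R\rho/\sqrt T$ at its averaged iterate [24, Theorem 14.8]. Here this is $O(k^2/\sqrt T)$.

The hinge loss bounds the classification error, so $T=O(k^4/\epsilon^2)$ suffices. The event that $w$ is not good adds at most $1/N$. □

## 6 | Conclusion

We have shown that a shallow scalable graph Transformer can be unable to learn an attention pattern that it represents exactly. Within Assumption 5, this failure survives every choice of optimiser, score noise, expander edges and global pooling. On the same task, a single full-attention step from a suitable initialisation removes it, which supports the schedule suggested in [1].

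### 6.1 Limitations and Opportunities

**The task is constructed.** It rules out a general guarantee that scalable training matches full-attention training. It does not show that the gap occurs on standard benchmarks. The results are asymptotic, and the constants have not been optimised.

**The successful procedure is specific.** It uses a chosen initialisation, independent of $S$, and trains two groups of parameters in turn. We do not analyse joint training from a random initialisation.

**The resource limits matter.** A learner that is deep enough to add up each class escapes the lower bound. So does one that aggregates over whole classes or broadcasts entire examples. Full attention is therefore one of several ways to obtain the missing signal.

### 6.2 Future Work

A natural next question is whether a superpolynomial gap persists when node features are independent and the label is a deterministic function of the few attended nodes. Another is how to detect, during sparse training, that a short dense phase would help.

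## Bibliography

[1] J. De Schouwer, "Bringing k-MIP attention to graph Transformers," MSc thesis, University of Oxford, 2024.

[2] J. De Schouwer, H. Sáez de Ocáriz Borde, and X. Dong, "k-Maximum inner product attention for graph Transformers and the expressive power of GraphGPS," arXiv:2604.03815, 2026.

[3] L. Rampášek et al., "Recipe for a general, powerful, scalable graph Transformer," in *NeurIPS*, 2022.

[4] H. Shirzad et al., "Exphormer: Sparse Transformers for graphs," in *ICML*, 2023.

[5] K. Choromanski et al., "Rethinking attention with Performers," in *ICLR*, 2021.

[6] B. Fatemi, L. El Asri, and S. M. Kazemi, "SLAPS: Self-supervision improves structure learning for graph neural networks," in *NeurIPS*, 2021.

[7] K. Aquino-Michaels, "Routing absorption in sparse attention: Why random gates are hard to beat," arXiv:2603.02227, 2026.

[8] X. Gong, J. Sun, and T. Li, "Principled top-k selection for language models with hybrid gradients," arXiv:2610.04162, 2026.

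[9] M. Hahn, "Theoretical limitations of self-attention in neural sequence models," *TACL*, 2020.

[10] Y. Hao, D. Angluin, and R. Frank, "Formal language recognition by hard attention Transformers: Perspectives from circuit complexity," *TACL*, 2022.

[11] Y. Ding, "Average-case lower bounds for sparse-attention LLMs," arXiv:2611.39147, 2026.

[12] X. Ye, X. He, C. Liao, C. Wu, and P. Lu, "A provable expressiveness hierarchy in hybrid linear-full attention," arXiv:2602.01763, 2026.

[13] P. Beame and J. Håstad, "Optimal bounds for decision problems on the CRCW PRAM," *Journal of the ACM*, 1989.

[14] J. Håstad, "On the correlation of parity and small-depth circuits," *SIAM Journal on Computing*, 2014.

[15] E. Viola, "Pseudorandom bits for constant-depth circuits with few arbitrary symmetric gates," *SIAM Journal on Computing*, 2007.

[16] R. Impagliazzo, R. Paturi, and S. Schneider, "A satisfiability algorithm for sparse depth two threshold circuits," in *FOCS*, 2013.

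[17] A. Daniely and E. Malach, "Learning parities with neural networks," in *NeurIPS*, 2020.

[18] B. Barak et al., "Hidden progress in deep learning: SGD learns parities near the computational limit," in *NeurIPS*, 2022.

[19] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *Journal of Computer and System Sciences*, 1998.

[20] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," in *COLT*, 2016.

[21] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," in *STOC*, 2007.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] A. Razborov, "Bounded arithmetic and lower bounds in Boolean complexity," in *Feasible Mathematics II*, 1995.

[24] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.
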